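\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\PP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\mathrm d}
\newcommand{\dC}{\underline{\dist}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\mn}[1]{\|#1\|_\mu}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\title{Exact Recovery without Tightness\\ for Procrustes Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Procrustes matching (PM) asks for the orthogonal map and the labeling which best align two point clouds. Dym and Lipman proved that the semi-definite relaxation PM-SDP solves PM when the clouds are generic and congruent. We ask whether the relaxation stays tight under a small perturbation, and show that it does not. For $n$ points sampled from a solid shape in $\RR^d$, the ratio between the relaxed and the true distance tends to zero, uniformly over all noise levels $0<\sigma\ll n^{-1/d}$. Moreover, arbitrarily close to the sample there is an open set of normalized clouds which are not congruent to it, but whose relaxed distance from it is zero.

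The cause is that PM-SDP imposes its quadratic constraints on the columns of the permutation and not on its rows. We show that imposing both, which doubles the number of semi-definite blocks, gives a relaxation which is tight for shapes with simple spectrum whenever $\sigma\ll n^{-1/d}(\log n)^{-1/(d+2)}$. This is far above the scale $n^{-2/d}$ at which the planted labeling is lost. For bilaterally symmetric shapes such as a box in dimension $d\ge3$ the threshold is sharp, including the power of the logarithm.
\end{abstract}

\section{Introduction}

Two scans of one object usually differ by a rigid motion, by the order in which their points are listed, and by measurement error. Comparing the scans means removing the first two differences and measuring the third. For centered point clouds $P,Q\in\RR^{d\times n}$ this leads to the Procrustes matching (PM) problem
\begin{equation}\label{e:PM}
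\dist^2(P,Q)=\min\{\norm{RP-QX}^2:\ R\in\OO(d),\ X\in\Pi_n\},
\end{equation}
where $\Pi_n$ is the set of permutation matrices and the norm is the Frobenius norm.

Maron, Dym, Kezurer, Kovalsky and Lipman \cite{Maron} introduced a semi-definite relaxation of \eqref{e:PM}, called PM-SDP, which gives a lower bound $\dC(P,Q)\le\dist(P,Q)$. Dym and Lipman \cite{DL} proved that if $P$ is generic and $\dist(P,Q)=0$, then the solutions of PM can be read off from PM-SDP. They also showed that under vanishing noise the output converges to a noiseless solution.

Convergence is weaker than what one hopes for from a relaxation. In many estimation problems a relaxation which is exact without noise remains \emph{tight} under low noise \cite{CAPT}: it finds the optimum of the noisy problem and proves that it is the optimum. Our goal is to decide whether PM-SDP has this property. We find that it fails in a strong sense, identify the missing constraints, and determine how much noise can be tolerated once they are added.

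\subsection{Main results}
Fix $d\ge2$ and a probability measure $\rho$ on $\RR^d$ which is a `solid shape'. We define this term in Section~\ref{s:cond}; the uniform measure on a box or an ellipsoid is an example. Draw $\tilde p_1,\dots,\tilde p_n$ from $\rho$ and $\tilde z_1,\dots,\tilde z_n$ from $N(0,I_d)$, all independently. Subtract the two sample means to obtain centered clouds $P$ and $Z$, and set
\[
Q=Q_\sigma=P+\sigma Z .
\]
The problems we consider are invariant to rotating and relabeling $Q$, so nothing is lost by planting the identity. The typical distance between neighboring points is $n^{-1/d}$. Our first result is that at every noise level below this scale, PM-SDP detects only a vanishing fraction of the distance.

\begin{theorem}\label{t:gap}
If $\sigma_n=o(n^{-1/d})$, then
\[
\sup_{0<\sigma\le\sigma_n}\frac{\dC(P,Q_\sigma)}{\dist(P,Q_\sigma)}\longrightarrow0\qquad\text{in probability.}
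\]
\end{theorem}

Some perturbations are not detected at all, so the converse of the exact recovery theorem fails on a set of positive measure. Let $\mathbb S(P)$ be the sphere of centered clouds with the same norm as $P$.

\begin{theorem}\label{t:false}
With high probability, every neighborhood of $P$ in $\mathbb S(P)$ contains a non-empty open subset of $\mathbb S(P)$ on which $\dC(P,\cdot)=0<\dist(P,\cdot)$.
\end{theorem}

PM-SDP encodes the fact that each column of $X$ has a single non-zero entry. We call the relaxation which encodes this for the rows as well \emph{two-sided}, and denote its lower bound by $\dC_2$. It has $2n$ semi-definite blocks in place of $n$, of the same size. We say that it is \emph{tight} if it has a unique minimizer and this minimizer is a solution of PM. Both of the phenomena above now disappear.

We say that $P$ has \emph{$\gamma$-separated spectrum} if the eigenvalues of $PP^T/n$ are at least $\gamma>0$ and differ from each other by at least $\gamma$. For such $P$, let $\Delta(P)$ be the minimum of $|p_i-Sp_j|$ over $i\ne j$ and over the $2^d$ maps $S$ which change signs along the principal axes.

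\begin{theorem}\label{t:det}
Let $P,Q\in\RR^{d\times n}$ be arbitrary clouds, $n\ge 2$.
\begin{enumerate}
\item If the points of $P$ have distinct norms and $\dC_2(P,Q)=0$, then $\dist(P,Q)=0$.
\item Assume that $|p_j|\le1/2$ for all $j$, that $P$ has $\gamma$-separated spectrum, and that $\Delta(P)>0$. There is $c_0=c_0(d,\gamma)>0$ such that the two-sided relaxation is tight whenever $\max_j|q_j-p_j|\le c_0\Delta(P)$.
\end{enumerate}
\end{theorem}

For a random cloud $\Delta(P)$ is at most of order $n^{-2/d}$. Our last result shows that tightness survives much more noise than this, and locates the point at which it is lost. Put
\[
\sigma^*=n^{-1/d}(\log n)^{-1/(d+2)} .
\]

\begin{theorem}\label{t:thr}
Let $\sigma=\sigma_n>0$ and $Q=Q_\sigma$.
\begin{enumerate}
\item If the covariance of $\rho$ has simple spectrum and $\sigma/\sigma^*\to0$, then with high probability the two-sided relaxation is tight.
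\item Assume that $d\ge3$, that $\rho$ is invariant under the reflection in a hyperplane, and that $\rho$ is a Lipschitz image of the uniform measure on $[0,1]^d$. If $\sigma/\sigma^*\to\infty$ and $\sigma=o(n^{-1/d})$, then with high probability $\dC_2(P,Q)<\dist(P,Q)$.
\end{enumerate}
\end{theorem}

Both parts apply, for example, to a box with distinct side lengths in dimension $d\ge3$.

\paragraph{Related work.}
The closest work is \cite{DL}, and we know of no later analysis of the tightness of PM-SDP under noise. Dym \cite{Dym} proved analogous noiseless results for the doubly stochastic relaxation of graph matching. Cifuentes, Agarwal, Parrilo and Thomas \cite{CAPT} give general sufficient conditions for tightness to persist near a noiseless instance, and examples where it does not. By Theorem~\ref{t:gap}, for PM-SDP such instability is the typical case. When correspondences are known, tightness under noise has been proved for semi-definite relaxations of Procrustes problems; see \cite{Ling}.

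For Gaussian clouds in fixed dimension, the planted labeling can be recovered exactly if and only if $\sigma=o(n^{-2/d})$, and up to $o(n)$ errors if and only if $\sigma=o(n^{-1/d})$ \cite{KNW,WWXY}. These thresholds are attained by a search over $\OO(d)$ \cite{WWXY} and by a spectral method \cite{GL}; see \cite{NSX} for high dimensions. Those results concern estimation, whereas Theorem~\ref{t:thr} concerns certifying the minimizer of \eqref{e:PM} with one convex program. Tightness beyond the exact recovery scale is the phenomenon to which Bandeira, Khoo and Singer \cite{BKS} drew attention.

Several of our tools have known origins. The row and column constraints are standard in relaxations of quadratic assignment \cite{ZKRW,Kezurer}. Lemma~\ref{l:feas} uses the familiar coupling of two vectors through the square roots of their covariances (compare \cite{Gelbrich}). The commutator in Section~\ref{s:two} is the one used in \cite{DL}, and the treatment of near ties in Section~\ref{s:thr} adapts the isolation argument of \cite{MVV,BV}.

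\subsection{Conditions}\label{s:cond}
We call $\rho$ a \emph{solid shape} if it has mean zero and a bounded density $f$, which is continuous and positive on a bounded open set $\Omega\ni0$ and vanishes elsewhere. No regularity of $\partial\Omega$ is needed. We rescale so that $\Omega$ lies in the ball of radius $1/4$, and hence $|p_j|\le1/2$. For large $n$ the cloud $P$ almost surely satisfies the generic assumptions of \cite{DL}. Thus Theorems~\ref{t:gap} and~\ref{t:false} are about clouds for which exact recovery holds. They concern the value of PM-SDP, and do not rule out that rounding its solution gives a good matching.

We do not know whether the logarithm in Theorem~\ref{t:thr} is needed when $d=2$ or when $\rho$ has no symmetry. We also do not treat clouds sampled from surfaces.

\subsection{Paper organization}
Section~\ref{s:relax} defines the two relaxations. In Section~\ref{s:prop} we build feasible points of PM-SDP from Markov chains on the cloud, and in Section~\ref{s:loss} we use them to prove Theorems~\ref{t:gap} and~\ref{t:false}. Section~\ref{s:two} gives a deterministic criterion for tightness of the two-sided relaxation and proves Theorem~\ref{t:det}. Theorem~\ref{t:thr} is proved in Section~\ref{s:thr}.

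\subsection{Notation}
The columns of $P,Q,Z$ are $p_j,q_i,z_j$. The columns and rows of $X$ are $X_j$ and $X_{i\star}$, so $X_{ij}=1$ matches $p_j$ with $q_i$. We write $[n]=\{1,\dots,n\}$ and $v^{\otimes2}=vv^T$. The space of polynomials of degree at most two on $\RR^d$ is $\PP_2$, and $\phi(y)$ is the vector of its monomials. `With high probability' (w.h.p.) means with probability tending to one, and $O_P$ denotes a bound in probability. The constant $C$ does not depend on $n$ or $\sigma$ and may change from line to line.

\section{Convex relaxations}\label{s:relax}

\subsection{PM-SDP}
In the formulation of \cite{DL}, the unknown is a linear functional $\mu$ on quadratic polynomials in the entries of $R$ and $X$:
\begin{subequations}\label{e:sdp}
\begin{align}
\dC^2(P,Q)=\min_\mu\quad&\mu[\norm{RP-QX}^2]\\
\text{s.t.}\quad&\mu[1]=1,\quad \mu[X]\one=\one,\quad\one^T\mu[X]=\one^T,\\
&\mu[R^TR]=\mu[RR^T]=I,\\
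&\mu[X_jX_j^T]=\diag\mu[X_j],\quad j\in[n],\\
&\mu[g^2]\ge0\quad\text{for all affine }g.\label{e:psd}
\end{align}
\end{subequations}
Call the span of $1$ and the entries of $R$ and $X_j$ a \emph{column block}. The efficiency of PM-SDP comes from the fact that it is enough to impose \eqref{e:psd} on the column blocks \cite{Maron}.

\subsection{The two-sided relaxation}
Define \emph{row blocks} in the same way, with $X_{i\star}$ in place of $X_j$. The two-sided relaxation adds the constraints
\begin{equation}\label{e:row}
\mu[X_{i\star}^TX_{i\star}]=\diag\mu[X_{i\star}],\quad i\in[n],
\end{equation}
and imposes \eqref{e:psd} only for $g$ in a single row or column block. Its value is $\dC_2^2(P,Q)$.

For a scalar, vector or matrix $g$ with entries in one block we write $\mn g^2=\mu[\norm g^2]$. This is a Euclidean seminorm. Within a block the variables $X_{ij}$ are orthogonal, $\mn{X_{ij}}^2=\mu[X_{ij}]$, and their sum differs from $1$ by an element of seminorm zero. In particular $\mu[X]$ is doubly stochastic. Expanding the squares shows that the objective is symmetric in the two clouds:
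\begin{equation}\label{e:sym}
\mu[\norm{RP-QX}^2]=\norm P^2+\norm Q^2-2\mu[\langle RP,QX\rangle]=\mu[\norm{R^TQ-PX^T}^2].
\end{equation}

\section{Properties of PM-SDP}\label{s:prop}

We first show that for PM-SDP, matching the mean and covariance of each point separately is as good as matching the point.

\begin{lemma}\label{l:feas}
Let $\mathbf R$ be a random matrix with $\EE\mathbf R^T\mathbf R=\EE\mathbf R\mathbf R^T=I$, and let $D$ be doubly stochastic. Let $\Sigma_j$ be the covariance of $\mathbf Rp_j$, and $\Sigma_j'$ the covariance of the distribution with mass $D_{ij}$ at $q_i$. Then \eqref{e:sdp} has a feasible point with $\mu[R]=\EE\mathbf R$, $\mu[X]=D$ and
\[
\mu[\norm{RP-QX}^2]=\norm{(\EE\mathbf R)P-QD}^2+\sum_j\norm{\Sigma_j^{1/2}-\Sigma_j'^{1/2}}^2 .
\]
\end{lemma}

\begin{proof}
Work in $L^2$ of an atomless probability space. Let $\mathbf X_j$ be a random standard basis vector with mean $D_j$. By polar decomposition, the centered parts of $\mathbf Rp_j$ and $Q\mathbf X_j$ are $\Sigma_j^{1/2}u$ and $\Sigma_j'^{1/2}u'$, where $u,u'$ are orthonormal $d$-tuples of mean zero variables. Choose a linear isometry of $L^2$ which fixes $1$ and maps $u'$ to $u$, and apply it to the entries of $\mathbf X_j$. This preserves their first and second moments. Do this for each $j$ and put $\mu[g]=\EE g(\mathbf R,\mathbf X)$. No equality constraint involves a product of entries from different columns, so $\mu$ is feasible. The centered part of $\mathbf Rp_j-Q\mathbf X_j$ is now $(\Sigma_j^{1/2}-\Sigma_j'^{1/2})u$, which gives the formula.
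\end{proof}

We apply the lemma near the identity. Fix $0<\beta\le1/d$ and put
\[
\Psi(p)=pp^T+\beta|p|^2I,\qquad C_j(L)=\sum_iL_{ij}(p_i-p_j)^{\otimes2}\quad\text{for }L\in\RR^{n\times n}.
\]
Let $\mathbf V=gI+\sqrt\beta\,\mathbf G$, where $g$ and the entries of $\mathbf G$ are independent standard Gaussians. For $\epsilon\le1/2$ the matrix
\begin{equation}\label{e:Reps}
\mathbf R=a_\epsilon I+\sqrt\epsilon\,\mathbf V,\qquad a_\epsilon=\sqrt{1-(1+\beta d)\epsilon},
\end{equation}
satisfies the hypothesis of the lemma, and $\mathbf Rp$ has covariance $\epsilon\Psi(p)$.

A \emph{neutral flow} is a matrix $L$ with zero row and column sums and positive off-diagonal entries, such that $C_j(L)=\Psi(p_j)$ for all $j$. It generates a Markov chain in which $p_j$ jumps to $p_i$ at rate $L_{ij}$. The variance of the jumps is cancelled by $\mathbf V$, while their drift $PL$ is free to absorb a perturbation.

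\begin{proposition}\label{p:first}
Let $L$ be a neutral flow, $r\ge\max(2,\max_j|L_{jj}|)$ and $0<\epsilon\le1/r$. Then for every $Y\in\RR^{d\times n}$,
\[
\dC(P,P+Y)\le\norm{Y+\epsilon PL}+2\epsilon(1+r\sqrt\epsilon)\norm P+2\sqrt{\epsilon r}\,\norm Y .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l:feas} with $Q=P$, the matrix \eqref{e:Reps}, and $D=I+\epsilon L$. Then $\Sigma_j'=\Sigma_j-\epsilon^2(PL)_j^{\otimes2}$. By Cauchy--Schwarz $(PL)_j^{\otimes2}\preceq rC_j(L)$, so $(1-\epsilon r)\Sigma_j\preceq\Sigma_j'\preceq\Sigma_j$. The square root is operator monotone, hence $0\preceq\Sigma_j^{1/2}-\Sigma_j'^{1/2}\preceq\epsilon r\Sigma_j^{1/2}$. So the total variance of $RP-PX$ under $\mu$ is at most $2\epsilon^3r^2\norm P^2$. Its mean is $(a_\epsilon-1)P-\epsilon PL$, and $|a_\epsilon-1|\le2\epsilon$. Finally,
\[
\mu[\norm{Y(X-I)}^2]=\epsilon\sum_{i\ne j}L_{ij}|Y_i-Y_j|^2\le4\epsilon r\norm Y^2 .
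\]
Apply the triangle inequality to $RP-(P+Y)X=(RP-PX-Y)-Y(X-I)$.
\end{proof}

\section{Loss of tightness}\label{s:loss}

In this section we construct a neutral flow whose drift is nearly a large multiple of $-Z$. Write $w_j=|p_j|^2$. The empirical measure of $P$ converges weakly to $\rho$ almost surely. Therefore empirical averages converge uniformly over any bounded equicontinuous family of functions, a fact we use without further comment.

\subsection{Correcting a flow}
The following lemma allows us to construct the flow only approximately.

\begin{lemma}\label{l:corr}
There is $C_1=C_1(\rho)$ such that w.h.p.\ the following holds for all $\alpha>0$. Let $F_j$ be symmetric matrices with $\norm{F_j}\le\alpha w_j$, and let $|b_i|\le\alpha w_i$ with $\sum_ib_i=0$. Then there is a matrix $H$ with zero column sums, row sums $b_i$, $C_j(H)=F_j$ and $|H_{ij}|\le C_1\alpha w_iw_j/n$.
\end{lemma}

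\begin{proof}
Choose $u\in\PP_2/\RR$ such that for all $g\in\PP_2$,
\[
\sum_jw_j\nabla u(p_j)\cdot\nabla g(p_j)=\sum_ib_ig(p_i)-\tfrac12\sum_j\langle F_j,\nabla^2g\rangle .
\]
The right side vanishes on constants, and the left side divided by $n$ converges to an inner product on $\PP_2/\RR$. So $u$ exists and has size $O(\alpha)$. The functionals $\lambda_j(g)=w_j\nabla u(p_j)\cdot\nabla g(p_j)+\frac12\langle F_j,\nabla^2g\rangle$ have size $O(\alpha w_j)$ and satisfy $\sum_j\lambda_j(g)=\sum_ib_ig(p_i)$.

Let $\Gamma=\sum_iw_i\phi(p_i)^{\otimes2}$; then $\Gamma/n$ has a positive definite limit. Put $H'_{ij}=w_i\phi(p_i)^T\Gamma^{-1}\lambda_j(\phi)$. Then $H'_{ij}=O(\alpha w_iw_j/n)$ and $\sum_iH'_{ij}g(p_i)=\lambda_j(g)$ on $\PP_2$. The row sums $b_i'$ of $H'$ are $O(\alpha w_i)$, and $\sum_i(b_i-b_i')g(p_i)=0$ on $\PP_2$. Hence
\[
H_{ij}=H'_{ij}+(b_i-b_i')\,w_j\Big/\sum_kw_k
\]
has row sums $b_i$, obeys the required bound, and still satisfies $\sum_iH_{ij}g(p_i)=\lambda_j(g)$. To finish, take $g=1$ and take $g$ to be an entry of $(y-p_j)^{\otimes2}$.
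\end{proof}

\subsection{A flow which cancels the noise}
Fix $\beta>0$ so small that $\Omega$ contains the closed ball of radius $2d\sqrt\beta$ about the origin. In particular $\beta\le1/d$.

\begin{proposition}\label{p:flow}
For every $\delta>0$ there are constants $\Lambda\ge1/\delta$ and $r\ge 2$ such that w.h.p.\ there is a neutral flow with $\max_j|L_{jj}|\le r$ and $\norm{Z+PL/\Lambda}\le\delta\sqrt n$.
\end{proposition}

\begin{proof}
We add up four matrices and then apply Lemma~\ref{l:corr}. We specify only off-diagonal entries; the diagonal is chosen to make the column sums zero. Error terms $o(\cdot)$ are in probability as $n\to\infty$, uniformly in $j$.

Let $G$ be a continuous even probability density with covariance $I$, supported in $1\le|u|\le d$. For $T\succ0$ let $G_T$ be the density of $T^{1/2}u$, where $u\sim G$. Let $\theta:\RR^d\to[0,1]$ be continuous with compact support in $\Omega\setminus\{0\}$, and put $\kappa=\int(1-\theta)\,d\rho$. We can make $\kappa$ as small as we wish.

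\emph{A floor.} Let $L^0_{ij}=\beta w_iw_j/(2n)$, and for $0<|x|\le1/2$ let
\[
S(x)=\beta I-\frac\beta2\int|y|^2(y-x)^{\otimes2}d\rho(y),\qquad T(x)=xx^T+|x|^2S(x).
\]
Then $\frac\beta2I\preceq S(x)\preceq\beta I$, $T(x)\preceq I$, and $C_j(L^0)=\Psi(p_j)-T(p_j)+o(w_j)$. It remains to supply $T(p_j)$.

\emph{Long jumps.} Define
\[
g_x(y)=\frac1{f(y)}\begin{cases}|x|^{-2}\,G_{|x|^2S(x)}(y),&|x|\ge\beta/2,\\ \beta^{-1}G_{\beta T(x)/|x|^2}(y-x),&0<|x|<\beta/2,\end{cases}
\]
with value zero where the numerator vanishes. These functions are bounded and equicontinuous, and are supported in a fixed annulus $0<r_0\le|y|\le2d\sqrt\beta$. In both cases $\int g_x(y)(y-x)^{\otimes2}d\rho(y)=T(x)/|x|^2$. Put
\[
A_{ij}=(1-\theta(p_j))\,w_j\,g_{p_j}(p_i)/n,\qquad L^1_{ij}=A_{ij}+A_{ji}.
\]
Then $C_j(A)=(1-\theta(p_j))T(p_j)+o(w_j)$. Also $C_j(A^T)$ vanishes unless $w_j\ge r_0^2$, so $\norm{C_j(A^T)}\le(C_2\kappa+o(1))w_j$, where $C_2$ does not depend on $\theta$.

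\emph{Short jumps.} For small $\eta>0$ put
\[
h(x,y)=\frac{\theta(x)\,G_{\eta^2T(x)}(y-x)}{2\eta^2f(y)},\qquad L^2_{ij}=\frac{h(p_j,p_i)+h(p_i,p_j)}n .
\]
The function $h$ is continuous and supported in $\Omega_1\times\Omega_1$, for a compact set $\Omega_1\subset\Omega\setminus\{0\}$ independent of $\eta$. With $y=x+\eta u$,
\[
\eta^{d+2}(h(x,y)+h(y,x))f(y)=\tfrac12\theta(x)G_{T(x)}(u)+\tfrac12\theta(y)G_{T(y)}(u)\frac{f(y)}{f(x)} .
\]
This vanishes for $|u|>d$, and tends to $\theta(x)G_{T(x)}(u)$ uniformly as $\eta\to0$. Writing $o_\eta(1)$ for terms which tend to zero with $\eta$, we obtain
\[
C_j(L^2)=\theta(p_j)T(p_j)+(o_\eta(1)+o(1))w_j,\qquad(PL^2)_j=o_\eta(1)/\eta+o(1).
\]

\emph{A bias.} Let $\hat z_j=\tilde z_j$ if $|\tilde z_j|\le N$, and $\hat z_j=0$ otherwise. Put $\Lambda=\lambda/\eta$ and
\[
L^3_{ij}=-\frac{2\Lambda}n\,h(p_j,p_i)\,\hat z_j^TT(p_j)^{-1}(p_i-p_j).
\]
For $\lambda>0$ small enough in terms of $N$ and $\theta$ only, $|L^3_{ij}|\le L^2_{ij}$. Since $G$ is even,
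\[
(PL^3)_j=-\Lambda\theta(p_j)\hat z_j+o(1),\qquad C_j(L^3)=o(w_j),\qquad L^3_{jj}=o(w_j).
\]
Given $P$, the sum $\sum_{j\ne i}L^3_{ij}$ has independent mean zero terms of size $O(1/n)$, and it vanishes unless $p_i\in\Omega_1$. By Hoeffding's inequality it is $o(w_i)$, uniformly in $i$.

\emph{Conclusion.} Let $\tilde L=L^0+L^1+L^2+L^3$. Off the diagonal $\tilde L\ge L^0$. The first three matrices are symmetric, so the row sums of $\tilde L$ are $o(w_i)$. Moreover
\[
\norm{C_j(\tilde L)-\Psi(p_j)}\le(C_2\kappa+o_\eta(1)+o(1))w_j .
\]
Put $\alpha=\beta/(4C_1)$. Choose $\theta$ and $N$ so that $C_2\kappa\le\alpha/2$ and $\EE|\tilde z_1-\theta(\tilde p_1)\hat z_1|^2\le\delta^2/4$, and then choose $\lambda$. For each small $\eta$, Lemma~\ref{l:corr} gives w.h.p.\ a correction $H$, at most $L^0/2$ in absolute value off the diagonal, such that $L=\tilde L+H$ is a neutral flow. Its off-diagonal entries are $O(1/n)$, which gives $r$. The drifts of $L^0$, $L^1$ and $H$ are bounded independently of $\eta$, so
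\[
(PL)_j/\Lambda=-\theta(p_j)\hat z_j+o_\eta(1)+o(1).
\]
A small enough $\eta$ gives the proposition.
\end{proof}

\subsection{The true distance}
The next two lemmas will be used again in Section~\ref{s:thr}.

\begin{lemma}\label{l:near}
Let $\tau=o(n^{-1/d})$ and fix $\kappa>0$. W.h.p., for every $S\in\OO(d)$ and every $\sigma\in[0,1]$, at most $\kappa n$ indices $j$ satisfy $|Sp_j-q_i|\le\tau$ for some $i\ne j$.
\end{lemma}

\begin{proof}
We may assume $\tau\ge1/n$. W.h.p.\ $\max_i|\tilde z_i|\le n$, and $Sp_j-q_i=S\tilde p_j+t-\tilde p_i-\sigma\tilde z_i$ for a common vector $t$ with $|t|\le1$. So it suffices to treat a net of polynomially many triples $(S,t,\sigma)$, with $2\tau$ in place of $\tau$. Fix a triple and reveal the pairs $(\tilde p_j,\tilde z_j)$ in order. Given the past, $j$ has a partner $i<j$ with probability at most $Cn\tau^d$. So more than $\kappa n/2$ indices have one with probability at most $2^n(Cn\tau^d)^{\kappa n/2}$, which is exponentially small. Partners $i>j$ are handled by reversing the order.
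\end{proof}

\begin{lemma}\label{l:true}
There is $C_0=C_0(\rho)\ge2$ with the following property. If $\sigma_n=o(n^{-1/d})$, then w.h.p., for all $0<\sigma\le\sigma_n$, we have $\dist(P,Q_\sigma)\ge\sigma\sqrt n/4$ and every minimizer of PM satisfies $\norm{R-I}\le C_0\sigma$.
\end{lemma}

\begin{proof}
Choose $\tau$ with $\sigma_n\ll\tau\ll n^{-1/d}$. A minimizer costs at most $\sigma^2\norm Z^2\le2dn\sigma^2$, so only $o(n)$ of its matches have length greater than $\tau$. By Lemma~\ref{l:near}, the set $J$ of fixed points of its permutation omits an arbitrarily small fraction of $[n]$. Thus $\sum_{J}p_jp_j^T\succeq nI/C$, while $\sum_J|(R-I)p_j|^2\le8dn\sigma^2$. This bounds $R-I$.

The cost is at least $\sigma^2\min_{B,t}\sum_J|B\tilde p_j+t-\tilde z_j|^2$, where the minimum is over all affine maps. For a fixed $J$ with $|J|\ge3n/4$ this minimum is a $\chi^2$ variable with at least $d(|J|-d-1)\ge n$ degrees of freedom. It is below $n/16$ with probability at most $(e/16)^{n/2}=o(2^{-n})$. A union bound over $J$ completes the proof.
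\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gap}]
Fix $\delta>0$ and take $L$ from Proposition~\ref{p:flow}. Proposition~\ref{p:first} with $Y=\sigma Z$ and $\epsilon=\sigma/\Lambda\le\delta\sigma$ gives $\dC(P,Q_\sigma)\le(2\delta+o(1))\sigma\sqrt n$, uniformly in $\sigma\le\sigma_n$. Compare this with Lemma~\ref{l:true}.
\end{proof}

\subsection{False positives}
\begin{proof}[Proof of Theorem~\ref{t:false}]
Let $\Phi(Q)$ be the matrix with columns $\phi(q_i)$, and $N(\mathbf R)$ the matrix with columns $\EE\phi(\mathbf Rp_j)$. By Lemma~\ref{l:feas}, $\dC(P,Q)=0$ whenever $\mathbf R$ and $D$ satisfy its hypotheses and
\begin{equation}\label{e:mom}
\Phi(Q)D=N(\mathbf R).
\end{equation}

We first find one solution near $P$. For $L$ with zero row and column sums and $|\epsilon|$ small, put $D=I+\epsilon L$ and $Q=a_\epsilon PD^{-1}$. For $\epsilon>0$ and $\mathbf R$ as in \eqref{e:Reps}, the means in \eqref{e:mom} agree, and the covariances agree if
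\[
\sum_iL_{ij}(q_i-q_j)^{\otimes2}-\epsilon(QL)_j^{\otimes2}=\Psi(p_j),\qquad j\in[n].
\]
The left side is smooth in $(\epsilon,L)$. At $\epsilon=0$ it is the linear map $L\mapsto(C_j(L))_j$, which is onto by Lemma~\ref{l:corr}, and the equations are solved by the flow of Proposition~\ref{p:flow}. The implicit function theorem gives a nearby solution for every small $\epsilon>0$. Fix one, and denote it by $Q^0,D^0$. The entries of $D^0$ are positive, $Q^0$ is as close to $P$ as we wish, and $\Phi(Q^0)$ has full row rank because $\Phi(P)$ does. Multiplying \eqref{e:mom} by $\one$ shows that $Q^0\in\mathbb S(P)$ and $Q^0Q^{0T}=\EE\,\mathbf RPP^T\mathbf R^T$.

Now let $Q\in\mathbb S(P)$ be close to $Q^0$. Let $M$ be the traceless part of $PP^T$, which is almost surely non-zero, and let
\[
B=\frac{QQ^T-Q^0Q^{0T}}{\epsilon\norm M^2}.
\]
This matrix is small, symmetric and traceless. Add $B_{kk'}M_{ll'}$ to the covariance of $\mathbf V_{kl}$ and $\mathbf V_{k'l'}$. The covariance of $\mathbf V$ was at least $\beta I$, so the result is the covariance of a centered Gaussian matrix, which defines $\mathbf R'$ by \eqref{e:Reps}. As $B$ and $M$ are traceless, $\mathbf R'$ satisfies the hypothesis of Lemma~\ref{l:feas}. By the choice of $B$ we have $\EE\,\mathbf R'PP^T\mathbf R'^T=QQ^T$. Both clouds are centered, so $N(\mathbf R')\one=\Phi\one$, where $\Phi=\Phi(Q)$. Put
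\[
D=D^0+\Phi^T(\Phi\Phi^T)^{-1}\bigl(N(\mathbf R')-\Phi D^0\bigr).
\]
Then $D\one=\one$ and $\Phi D=N(\mathbf R')$, which includes $\one^TD=\one^T$. As $Q\to Q^0$ we have $D\to D^0$, so $D$ is doubly stochastic. Thus $\dC(P,\cdot)$ vanishes on a neighborhood of $Q^0$ in $\mathbb S(P)$. The clouds congruent to $P$ form a compact set of dimension at most $\binom d2<\dim\mathbb S(P)$, and we remove them.
\end{proof}

\section{Tightness of the two-sided relaxation}\label{s:two}

We now give a condition under which $(I,I)$ is the unique solution of the two-sided relaxation. It allows near ties in the matching, provided that they are confined to small clusters.

Assume that $|p_j|,|q_i|\le1$ and that $P$ has $\gamma$-separated spectrum. Use the principal axes of $P$ as coordinates, and put
\[
e_{ij}=q_i-p_j,\qquad\ell_{ij}=|e_{ij}|,\qquad\delta_{ij}^2=\sum_{k=1}^d(|q_{ik}|-|p_{jk}|)^2 .
\]
Thus $\delta_{ij}$ is the distance up to sign changes. Partition $[n]$ into at least two \emph{clusters}, and write $i\sim j$ if $i,j$ are in the same cluster. Fix scales $\tau\in(0,1]$ and $\tau_j>0$ with $\sum_j\tau_j^2\le n\tau^2$. Given $c>0$, define the \emph{price} of a match by
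\[
c_{ij}=\ell_{ij}^2\quad(i\sim j),\qquad c_{ij}=c\min(\ell_{ij},\tau_j)^2\quad(i\not\sim j).
\]
For a cluster $K$, the \emph{excess} of an injection $\pi:K\to[n]$ is $\sum_{j\in K}(c_{\pi(j)j}-\ell_{jj}^2)$. Let $g_K$ be the least excess of an injection other than the identity, and $g_K'$ the least excess of one with $\pi(K)\ne K$. Finally let $s_K=|K|\diam\{p_j,q_j:j\in K\}$.

\begin{proposition}\label{p:cert}
There is $c=c(d,\gamma)\in(0,1)$ such that the following conditions imply that evaluation at $(I,I)$ is the unique minimizer of the two-sided relaxation.
\begin{enumerate}
\item[(i)] $QP^T$ is symmetric and $\norm{Q-P}^2\le cn\tau^2$.
\item[(ii)] All but at most $\gamma n/2$ indices $j$ satisfy $\delta_{ij}\ge\tau$ for every $i\not\sim j$.
\item[(iii)] All $g_K$ are positive, and $\displaystyle\sum_K\Bigl(\frac{s_K^4}{\tau^2g_K}+\frac{s_K^2}{g_K'}\Bigr)\le cn$.
\end{enumerate}
\end{proposition}

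We prepare for the proof. Let $\mu$ be feasible, and put $x_{ij}=\mu[X_{ij}]$, $\xi=X-I$ and $V=R-I$. Let $\nu=\mn V$, let $\nu_0$ be the seminorm of the off-diagonal part of $V$, and let $\omega=\nu_0+\tau\nu$. Define
\[
u_j=Vp_j-\sum_{i\not\sim j}X_{ij}e_{ij},\qquad v_i=V^Tq_i+\sum_{j\not\sim i}X_{ij}e_{ij},\qquad\E=\frac12\sum_j\bigl(\mn{u_j}^2+\mn{v_j}^2\bigr).
\]
By Birkhoff's theorem $\mu[X]$ is the mean of a random permutation $\pi$. Let $t_K$ be the probability that $\pi$ is not the identity on $K$, and $t'_K$ the probability that $\pi(K)\ne K$. For $i,j\in K$,
\begin{equation}\label{e:xi}
\mn{\xi_{ij}}^2\le t_K,\qquad\Bigl\|\sum_{l\in K}\xi_{lj}\Bigr\|_\mu^2=\sum_{l\notin K}x_{lj}\le t_K',\qquad\Bigl\|\sum_{l\in K}\xi_{il}\Bigr\|_\mu^2=\sum_{l\notin K}x_{il}\le t_K' .
\end{equation}
Our errors will be measured by $\Theta=\sum_K\bigl(\sqrt{t_K}\,s_K^2/\tau+\sqrt{t'_K}\,s_K\bigr)$. The next lemma is the reason that neutral flows do no harm here: moving $R$, or moving mass between clusters, now has a cost.

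\begin{lemma}\label{l:growth}
There is $c_1=c_1(d,\gamma)>0$ such that if (i) and (ii) hold and $c$ is small enough, then
\[
\E+\Theta^2/n\ \ge\ c_1\Bigl(n\omega^2+\sum_{i\not\sim j}x_{ij}\min(\ell_{ij},\tau_j)^2\Bigr).
\]
\end{lemma}

\begin{proof}
Write $F=\E+\Theta^2/n$. In this proof $C$ depends only on $d$ and $\gamma$.

\emph{The off-diagonal part of $V$.} Let $T=VPP^T-QQ^TV$ and $N_{ij}=q_iq_i^T-p_jp_j^T$. Then
\[
T=\sum_ju_jp_j^T-\sum_iq_iv_i^T+\sum_{i\not\sim j}\xi_{ij}N_{ij}.
\]
The entries of $T$ lie in every block, so we may pair this identity with $T$. The row and column sums of $\xi$ have seminorm zero, hence $\sum_{i,j}\mu[\xi_{ij}\langle T,N_{ij}\rangle]=0$. So the last sum may be replaced by minus the sum over $i\sim j$. In each cluster choose a point $o$ of $P$ and write $N_{ij}=(q_iq_i^T-oo^T)-(p_jp_j^T-oo^T)$. Each bracket depends on one index and has norm at most $2s_K/|K|$. By \eqref{e:xi},
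\[
\mn T^2\le\mn T\bigl(2\sqrt{n\E}+4\Theta\bigr).
\]
Now $\mn{VPP^T-PP^TV}\ge n\gamma\nu_0$, and $\norm{QQ^T-PP^T}\le2\sqrt c\,n\tau$ by (i). Therefore
\begin{equation}\label{e:off}
n\nu_0^2\le C(F+cn\tau^2\nu^2).
\end{equation}

\emph{Distances up to signs.} Define $\bar u_j,\bar v_i$ like $u_j,v_i$, with $V$ replaced by its diagonal part. Then
\[
\bar\E:=\sum_j\bigl(\mn{\bar u_j}^2+\mn{\bar v_j}^2\bigr)\le4\E+4n\nu_0^2 .
\]
Take $i\not\sim j$ with $x_{ij}>0$ and a coordinate $k$. Abbreviate $p=p_{jk}$, $q=q_{ik}$ and $t=\mu[R_{kk}X_{ij}]/x_{ij}$. Then
\[
\mu[\bar u_{jk}X_{ij}]=x_{ij}(tp-q),\qquad\mu[\bar v_{ik}X_{ij}]=x_{ij}(tq-p).
\]
The same $t$ appears in both expressions. Minimizing over it gives, for $(p,q)\neq(0,0)$,
\[
(tp-q)^2+(tq-p)^2\ge\frac{(p^2-q^2)^2}{p^2+q^2}\ge(|p|-|q|)^2 .
\]
Bessel's inequality in every column block and every row block now yields
\begin{equation}\label{e:fold}
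\sum_{i\not\sim j}x_{ij}\delta_{ij}^2\le\bar\E .
\end{equation}

\emph{The diagonal part of $V$.} For an index $j$ as in (ii),
\[
\mn{Vp_j}^2\le2\mn{u_j}^2+2\sum_{i\not\sim j}x_{ij}\ell_{ij}^2\le2\mn{u_j}^2+8\tau^{-2}\sum_{i\not\sim j}x_{ij}\delta_{ij}^2 .
\]
The sum of $p_jp_j^T$ over these indices is at least $\frac{\gamma n}2I$. Hence $n\tau^2\nu^2\le C(\E+\bar\E)\le C(F+cn\tau^2\nu^2)$, by \eqref{e:fold} and \eqref{e:off}. For small $c$ we can absorb the last term, and we conclude that
\begin{equation}\label{e:om}
n\omega^2+\bar\E\le CF .
\end{equation}

\emph{Sign changes.} We have $\min(\ell_{ij},\tau_j)^2\le\sum_k\min(|q_{ik}-p_{jk}|,\tau_j)^2$. The coordinates with $q_{ik}p_{jk}\ge0$ contribute at most $\delta_{ij}^2$. In any other coordinate $|q_{ik}-p_{jk}|\ge|p_{jk}|$, so its contribution is at most $(q_{ik}-p_{jk})^2\min(1,\tau_j^2/p_{jk}^2)$. For fixed $j$ and $k$,
\[
\sum_{i\not\sim j}x_{ij}(q_{ik}-p_{jk})^2=\mn{V_{kk}p_{jk}-\bar u_{jk}}^2\le2\mn{\bar u_{jk}}^2+2p_{jk}^2\mn{V_{kk}}^2 .
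\]
Summing, $\sum_{i\not\sim j}x_{ij}\min(\ell_{ij},\tau_j)^2\le3\bar\E+2n\tau^2\nu^2$. Together with \eqref{e:om} this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cert}]
Up to elements of seminorm zero,
\[
(RP-QX)_j=u_j-\sum_{i\sim j}X_{ij}e_{ij},\qquad(R^TQ-PX^T)_i=v_i+\sum_{j\sim i}X_{ij}e_{ij}.
\]
Averaging the two forms of the objective in \eqref{e:sym} gives
\[
\mu[\norm{RP-QX}^2]=\E+\sum_{i\sim j}x_{ij}\ell_{ij}^2+\sum_{i\sim j}\mu[X_{ij}\langle V,B_{ij}\rangle],
\]
where $B_{ij}=q_ie_{ij}^T-e_{ij}p_j^T=e_{ij}^{\otimes2}+p_j\wedge q_i$ and $a\wedge b=ab^T-ba^T$. In the last sum we substitute $X=I+\xi$.

By (i), $\sum_jB_{jj}=(Q-P)(Q-P)^T$. Since $\mu[V+V^T+V^TV]=0$, the contribution of $I$ is $-\frac12\mn{V(Q-P)}^2\ge-cn\omega^2$. For the contribution of $\xi$, take $o$ as before and write
\[
B_{ij}=\bigl[e_{ij}^{\otimes2}+(p_j-o)\wedge(q_i-o)\bigr]+(p_j-o)\wedge o+o\wedge(q_i-o).
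\]
The bracket has norm at most $3s_K^2/|K|^2$. Each of the other two terms has zero diagonal, depends on one index, and has norm at most $2s_K/|K|$. By \eqref{e:xi} the contribution of $\xi$ is at least $-4\omega\Theta$. If $c\le c_1$, Lemma~\ref{l:growth} now gives
\[
\mu[\norm{RP-QX}^2]\ge\sum_{i,j}x_{ij}c_{ij}+(c_1-c)n\omega^2-4\omega\Theta-\Theta^2/n .
\]
Let $\G=\sum_K(t_Kg_K+t_K'g_K')$. The expected excess of $\pi$ on $K$ is at least $\max(t_Kg_K,t'_Kg'_K)$, so $\sum x_{ij}c_{ij}\ge\norm{Q-P}^2+\G/2$. By Cauchy--Schwarz and (iii), $\Theta^2\le cn\G$. Therefore
\[
\mu[\norm{RP-QX}^2]-\norm{Q-P}^2\ge(c_1-c-2\sqrt c)\,n\omega^2+(\tfrac12-c-2\sqrt c)\,\G .
\]
For small $c$ both coefficients are positive. So $(I,I)$ is optimal, and every minimizer has $\omega=\G=0$. Then all entries of $V$ and $\xi$ have seminorm zero, which means that $\mu$ is evaluation at $(I,I)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:det}]
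For the first part, let $\mu$ have objective zero, let $x_{ij}>0$, and put $A=\mu[RX_{ij}]/x_{ij}$. Pairing $(RP-QX)_j$ and $(R^TQ-PX^T)_i$ with $X_{ij}$ gives $Ap_j=q_i$ and $A^Tq_i=p_j$. Hence $|q_i|^2=q_i^TAp_j=|p_j|^2$. The norms $|p_j|$ are distinct, so $\mu[X]$ is the matrix of a permutation $\pi$, and $\mn{Rp_j-q_{\pi(j)}}=0$. It follows that $q_{\pi(j)}\cdot q_{\pi(l)}=\mu[Rp_j\cdot Rp_l]=p_j\cdot p_l$ for all $j,l$, so the clouds are congruent.

For the second part, let $R$ minimize $\norm{RP-Q}$ over $\OO(d)$. Then $\sqrt{\gamma n}\norm{R-I}\le\norm{RP-P}\le2\norm{Q-P}$. Replace $Q$ by $R^TQ$. Now $QP^T$ is symmetric and $\ell_{jj}\le(1+\gamma^{-1/2})c_0\Delta(P)$. Use singleton clusters and $\tau=\tau_j=\Delta(P)/2$, and choose $c_0$ so that $\ell_{jj}\le c\tau/4$. Then $\ell_{ij}\ge\delta_{ij}\ge\tau$ for $i\ne j$, $s_K\le c\tau/4$ and $g_K=g_K'\ge c\tau^2/2$. So Proposition~\ref{p:cert} applies.
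\end{proof}

\section{The tightness threshold}\label{s:thr}

In this section we prove Theorem~\ref{t:thr}. In both of its parts $\varepsilon:=n\sigma^d\to0$. We work on the event of Lemma~\ref{l:true}, and fix a minimizer $(R^*,X^*)$ of PM.

\subsection{Clusters}
Put $\zeta_j=2\max(|\tilde z_j|,C_0)$ and $M_T=\sum_{j\in T}\zeta_j^2\ge|T|$. The points $\hat q_j=R^{*T}q_j$ satisfy w.h.p.
\begin{equation}\label{e:hat}
|\hat q_j-p_j|\le\sigma\zeta_j,\qquad|\hat q_j|\le1,\qquad j\in[n].
\end{equation}
Fix a constant $A\ge4$. A \emph{chain} is a sequence $j_1,\dots,j_m$ of $m\ge2$ distinct indices with
\[
\sum_{t<m}|p_{j_{t+1}}-p_{j_t}|^2\le A\sigma^2\sum_{t\le m}\zeta_{j_t}^2 .
\]
The clusters are the connected components of the union of all chains; an index in no chain is a singleton. On a cycle $T$ of its permutation, $X^*$ costs no more than the identity, which costs at most $\sigma^2M_T$. By \eqref{e:hat} the squared steps of this cycle in $P$ add up to at most $4\sigma^2M_T$. So a non-trivial cycle is a chain, and \emph{$X^*$ preserves every cluster}.

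Call a set $T$ with $|T|\ge2$ \emph{$k$-cheap} if the points $p_j$, $j\in T$, have a spanning tree whose squared edge lengths add up to at most $2kA\sigma^2M_T$. Then
\begin{equation}\label{e:cover}
\text{any $k$ indices of a non-singleton cluster lie in a $k$-cheap subset of it.}
\end{equation}
Indeed, join the first index to each of the $k$ indices by a shortest non-empty sequence of consecutively intersecting chains. An index lies in at most two chains of each sequence, so the union of all these chains is $k$-cheap.

We also need to control near ties. The difficulty is that $R^*$ depends on the noise, and we avoid it by optimizing again for each competitor. A \emph{switch} is a tuple $(i,i',j,j',j'')$ with $i\ne i'$ and $j\ne j'\ne j''$, such that $a=p_j-p_{j'}$ and $b=p_{j'}-p_{j''}$ satisfy $|a-b|\ge4C_0\sigma\max(|a|,|b|)$. Let $W$ be the least PM cost subject to $\norm{R-I}\le C_0\sigma$ and to matching $q_i,q_{i'}$ with $p_j,p_{j'}$ respectively. Define $W'$ in the same way with $p_{j'},p_{j''}$. The \emph{gap} of the switch is $|W-W'|$. Let $N_T(t)$ be the number of switches with indices in $T$ and gap at most $t\sigma^2$.

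\begin{lemma}\label{l:count}
For every $k$ there is $C$ such that for all $m\ge2$ and $t>0$,
\[
\EE\sum_TM_T^k\le n(C\varepsilon)^{m-1},\qquad\EE\sum_TM_T^kN_T(t)\le t\,n(C\varepsilon)^{m-1},
\]
where the sums are over the $k$-cheap sets of size $m$.
\end{lemma}

\begin{proof}
Fix $T$ and a spanning tree with edge vectors $y_e$. The product of $M_T^k$ and the indicator that this tree is cheap is at most
\[
Ce^{M_T/16}\prod_e\psi(y_e)\le C^m\prod_{j\in T}e^{|\tilde z_j|^2/4}\prod_e\psi(y_e),\qquad\psi(y)=e^{-|y|^2/(64kA\sigma^2)} .
\]
The first product has expectation $2^{dm/2}$, and as a weight it changes the law of the $\tilde z_j$, $j\in T$, to $N(0,2I)$. The edge vectors have joint density at most $\norm f_\infty^{m-1}$, and $\int\psi\le C\sigma^d$. There are $\binom nmm^{m-2}\le(en)^m$ choices of $T$ and the tree. This proves the first bound.

For the second, condition on $P$ and fix a switch. Let $v=(a-b)/|a-b|$, and move $q_i$ by $sv$ and $q_{i'}$ by $-sv$. Apart from a common term, the cost of a competitor for $W$ changes by $-2s\,v^TRa$, and that of a competitor for $W'$ by $-2s\,v^TRb$. So $W'-W$ increases in $s$ at a rate of at least
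\[
2\bigl(|a-b|-C_0\sigma(|a|+|b|)\bigr)\ge|a-b|.
\]
This motion changes only the Gaussian coordinate $v\cdot(\tilde z_i-\tilde z_{i'})$, and it preserves the sample mean. Conditioning on the orthogonal coordinates, we see that under the weighted law the gap is at most $t\sigma^2$ with probability at most $Ct\sigma/|a-b|$. The vector $a-b$ is a non-zero integer combination of the $y_e$. Since $d\ge2$, we have $\int\psi(y)\,\sigma|y-y_0|^{-1}dy\le C\sigma^d$ uniformly in $y_0$. So the factor $\sigma/|a-b|$ costs only a constant, and there are at most $m^5$ switches.
\end{proof}

Let $\sum'$ denote a sum over non-singleton clusters. Let $\tilde g_K$ be the least gap of a switch with indices in $K$, and put $U_K=\max(1,\sigma^2/\tilde g_K)$. Expand $M_K^k$ as a sum over $k$-tuples, and apply \eqref{e:cover} and the lemma. For the second estimate below we use $8+5$ indices. We obtain
\begin{equation}\label{e:moments}
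\EE\sum\nolimits'M_K^k\le C_kn\varepsilon,\qquad\EE\sum\nolimits'M_K^8\,\one\{U_K\ge u\}\le Cn\varepsilon/u\quad(u\ge1).
\end{equation}
Taking $k=2d$ shows that w.h.p.\ all clusters have $|K|\le n^{1/(2d)}$, and so $4C_0\sigma|K|\le1$. Taking $u=n$ shows that w.h.p.\ all $U_K$ are less than $n$. Integrating over $1\le u\le n$ then gives
\begin{equation}\label{e:log}
\sum\nolimits'M_K^8U_K=O_P(n\varepsilon\log n).
\end{equation}

\subsection{Below the threshold}
\begin{proof}[Proof of Theorem~\ref{t:thr}, part 1]
W.h.p.\ $P$ has $\gamma$-separated spectrum for some $\gamma=\gamma(\rho)$. Take $c$ from Proposition~\ref{p:cert} and define $A$ by $cA/4-1=3/c$. We apply the proposition to $P$ and $Q^*=R^{*T}QX^*$, whose columns are the $\hat q_i$ relabeled within clusters. Put
\[
\tau=(\sigma/\sigma^*)^{1/2}n^{-1/d},\qquad\tau_j^2=A\sigma^2M_K\quad(j\in K).
\]
Then $\sigma\ll\tau\ll n^{-1/d}$, and
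\begin{equation}\label{e:choice}
(\sigma/\tau)^2\varepsilon\log n=(\sigma/\sigma^*)^{d+1}\to0 .
\end{equation}
By \eqref{e:moments}, $\sum_j\tau_j^2=O_P(n\sigma^2)$, which is w.h.p.\ less than $n\tau^2$. Condition (i) follows from the optimality of $R^*$ and from $\dist(P,Q)\le\sigma\norm Z$. Condition (ii) follows from Lemma~\ref{l:near}, applied to $R^*S$ for the $2^d$ sign changes $S$. It remains to check (iii).

We first bound $g'_K$, using the original labels of the points $\hat q_i$. An injection with $\pi(K)\ne K$ splits into cycles and at least one path $j_1,\dots,j_{m+1}$, of which only the last index is outside $K$. Such a path is not a chain. With $T=\{j_1,\dots,j_m\}$, \eqref{e:hat} gives
\[
\sum_{t\le m}|\hat q_{j_{t+1}}-p_{j_t}|^2\ge\Bigl(\frac A2-1\Bigr)\sigma^2\sum_{t\le m+1}\zeta_{j_t}^2\ge\frac A4\sigma^2M_T .
\]
Also $\tau_{j_m}^2\ge A\sigma^2M_T$, so the price of the path is at least $\frac{cA}4\sigma^2M_T$. Matching $p_j$ with $\hat q_j$ for $j\in T$ instead costs at most $\sigma^2M_T$. Doing this for every path produces a matching within $K$, which is no cheaper than $X^*$. Hence
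\begin{equation}\label{e:gprime}
g_K'\ge\frac3c\,\sigma^2\min_{j\in K}\zeta_j^2\ge\sigma^2 .
\end{equation}

Next consider a matching within $K$, different from $X^*$, with excess $g$. There is a cycle of some length $2\le m\le|K|$ on which $X^*$ matches $q_{i_t}$ with $p_{j_t}$, while the new matching matches it with $p_{j_{t+1}}$. The vectors $h_t=p_{j_t}-p_{j_{t+1}}$ add up to zero, so $|h_t-h_{t+1}|\ge\max_s|h_s|/m$ for some $t$. Since $4C_0\sigma m\le1$, the tuple $(i_t,i_{t+1},j_t,j_{t+1},j_{t+2})$ is a switch. It has $W=\dist^2(P,Q)\le W'\le W+g$, and so $g\ge\tilde g_K$. With \eqref{e:gprime} this shows that $g_K\ge\sigma^2/U_K>0$.

A singleton $\{j\}$ has $s_K\le\sigma\zeta_j$ and $g_K=g_K'$. By \eqref{e:gprime}, the singletons contribute at most $\frac c3\sum_j(1+\sigma^2\zeta_j^2/\tau^2)=(\frac c3+o(1))n$ to the sum in (iii). For the other clusters, \eqref{e:cover} with $k=2$ and \eqref{e:hat} give $s_K\le C\sigma M_K^2$. They therefore contribute at most
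\[
C(\sigma/\tau)^2\sum\nolimits'M_K^8U_K+C\sum\nolimits'M_K^4,
\]
which is $o(n)$ in probability by \eqref{e:moments}, \eqref{e:log} and \eqref{e:choice}.
\end{proof}

\subsection{Above the threshold}
The reflection gives PM a second candidate solution, of cost $O(n^{1-2/d})$. The relaxation can give this candidate a small weight and correlate it with many near ties. Each dyadic range of gaps yields a comparable saving, which is the source of the logarithm.

We use one known result: for $d\ge3$ and two independent samples of $n$ uniform points in $[0,1]^d$, the expected minimum over matchings of the sum of squared distances is $O(n^{1-2/d})$ \cite[Theorem 1.1]{GT}.

\begin{proof}[Proof of Theorem~\ref{t:thr}, part 2]
Let $S$ be the reflection, which is linear because $\rho$ has mean zero. Take $A=4$ and $Q^*=R^{*T}QX^*$. The matching bound passes to Lipschitz images. Both $(\tilde p_j)$ and $(S\tilde p_j)$ are samples from $\rho$, and we may match each of them to a third, independent sample. Centering does not increase the cost, and $\norm{R^{*T}Q-P}=O_P(\sigma\sqrt n)$. Hence
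\[
\Xi:=\min_{X\in\Pi_n}\norm{SP-Q^*X}^2=O_P(n^{1-2/d}).
\]

\emph{A feasible point.} Consider any family of disjoint pairs $k=\{i,j\}$, with transposition matrices $T_k$, and put
\[
g_k=2(q_i^*-q_j^*)\cdot(p_i-p_j),\qquad b_k=(q_i^*-q_j^*)^T(S-I)(p_i-p_j).
\]
By optimality $g_k\ge0$; assume that $g_k>0$. Forcing a permutation to fix one more index changes at most two matches, and each match costs at most $4$. So there is a permutation $X'$ which fixes all indices of the pairs and has $\norm{SP-Q^*X'}^2\le\Xi+\sum_k16$. Let $\chi$ be a uniform random sign and $Y(t)=\sin^2t+\chi\sin t\cos t$, so that $\EE Y(t)^2=\EE Y(t)=\sin^2t$. With $\beta_k=-b_k/g_k$, put
\[
\mathbf R=I+Y(t)(S-I),\qquad\mathbf X=I+Y(t)(X'-I)+\sum_kY(\beta_kt)(T_k-I).
\]
The matrix $\mathbf R$, and each row and each column of $\mathbf X$, depends on only one of the variables $Y$. That variable has the first two moments of a $0/1$ variable, and the constraints hold when it equals $0$ or $1$. So $\mu[g]=\EE g(\mathbf R,\mathbf X)$ is feasible for the two-sided relaxation. By \eqref{e:sym} its objective for $P,Q^*$ is
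\[
\cos^2t\,\dist^2(P,Q)+\sin^2t\,\norm{SP-Q^*X'}^2+\sum_k\bigl(g_k\EE Y(\beta_kt)+2b_k\EE[Y(t)Y(\beta_kt)]\bigr).
\]
As $t\to0$ the last sum is $-t^2\sum_kb_k^2/g_k+O(t^4)$. Thus $\dC_2(P,Q)<\dist(P,Q)$ as soon as
\begin{equation}\label{e:need}
\sum_k\bigl(b_k^2/g_k-16\bigr)>\Xi .
\end{equation}

\emph{Finding the pairs.} Fix a closed ball $\mathcal B\subset\{1\le|a|\le2\}$ on which $a$ and $Sa$ are linearly independent. Consider the pairs $i<j$ with $a:=(p_i-p_j)/\sigma\in\mathcal B$ and $\zeta_i=\zeta_j=2C_0$. Their number has mean of order $n\varepsilon\to\infty$ and variance $O(n\varepsilon)$. Each of them is a chain. By \eqref{e:cover} and Lemma~\ref{l:count}, with $k=3$ and $m\ge3$, only $O_P(n\varepsilon^2)$ of them lie in a larger cluster. We call the others \emph{twins}. W.h.p.\ there are at least $n\varepsilon/C$ twins. They are disjoint, and $X^*$ preserves each of them.

Condition on $P$ and on all the $\zeta_j$. This determines the twins. Their vectors $u=(q_i-q_j)/\sigma=a+\tilde z_i-\tilde z_j$ are independent, and since $C_0\ge2$ their densities are bounded below on the unit ball. Let $s$ be an integer with $n^{0.7}\le2^s\le n^{0.9}$, and fix $R\in\OO(d)$. For a small constant $c_2>0$, each twin satisfies
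\[
|u|\le1,\qquad1.2\le2^s|u^TRa|\le1.8,\qquad|u^TR(Sa-a)|\ge2c_2
\]
with probability at least $2^{-s}/C$, because $a$ and $Sa-a$ are linearly independent on the compact set $\mathcal B$. As $\varepsilon\ge1/\log n$, the expected number of such twins exceeds $n^{0.05}$. Apply Chernoff's inequality and a union bound over $s$ and over a $1/n$-net of $\OO(d)$. W.h.p., for every $s$ and \emph{every} $R$, at least $n\varepsilon2^{-s}/C$ twins satisfy
\[
1<2^s|u^TRa|<2,\qquad|u^TR(Sa-a)|\ge c_2 .
\]
Take $R=R^*$ and use these twins as the pairs; different values of $s$ give different twins. For a twin $q_i^*-q_j^*=\pm\sigma R^{*T}u$, so $g_k=2\sigma^2|u^TR^*a|$ and $|b_k|\ge c_2\sigma^2$. Therefore $b_k^2/g_k\ge\sigma^22^s/C$. This tends to infinity because $2/d<0.7$, so the terms $16$ in \eqref{e:need} are negligible. There are at least $(\log n)/C$ values of $s$, and so the left side of \eqref{e:need} is at least
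\[
n\varepsilon\sigma^2(\log n)/C=(\sigma/\sigma^*)^{d+2}\,n^{1-2/d}/C .
\]
This exceeds $\Xi$ w.h.p.
\end{proof}

The functional in the last proof is a true expectation, so it satisfies \eqref{e:psd} for all affine $g$. The threshold $\sigma^*$ is therefore not caused by splitting the semi-definite constraint into blocks: Theorem~\ref{t:thr} holds unchanged for the much larger relaxation with one full moment matrix.

\end{document}
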